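# A Short Proof for a Stochastic Allocation Problem

Claude

*Autonomous unpublished manuscript*

*A resource is divided among n activities, which draw on their shares until one share is exceeded. Successive demand vectors are independent, identically distributed and nonnegative, with finite mean $\boldsymbol\mu\ne\mathbf 0$. Their components may be dependent. Mendelson, Pliskin and Yechiali showed by a Tauberian argument that a large allocation $\mathbf x$ meets, on average, about $\min_i x_i/\mu_i$ demands. We derive this theorem from one elementary inequality and the weak law of large numbers. The limit is obtained uniformly over directions, and the asymptotic optimality of proportionate allocation follows.*

---

THIS NOTE concerns the allocation problem of Mendelson, Pliskin and Yechiali [7]. Several activities share a fixed stock, as files share the storage of a computer. Random demands arrive, and the system stops when some activity needs more than it was given. The main theorem of [7] says that, for independent and identically distributed demands with finite means, the expected life of a large system is asymptotically what it would be if every demand equaled its mean. The rule of allocating in proportion to mean demand rests on this theorem.

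Our proof uses a single observation. Let $p$ be the probability that the allocation covers $k$ demands. Then the expected number of demands met lies between $kp$ and $k/(1-p)$. By the weak law of large numbers, $p$ falls from nearly 1 to nearly 0 as $k$ passes the deterministic lifetime. Taking $k$ a little below that point in the first bound, and a little above it in the second, gives the theorem. No transforms, stopping times or results of renewal theory are needed.

Section 1 describes the model. Section 2 contains the whole proof of the main theorem. Section 3 deduces the allocation rule, and Section 4 compares the proof with the other known routes.

## 1. THE ALLOCATION MODEL

The demands $\mathbf V^1,\mathbf V^2,\dots$ are independent copies of a nonnegative random vector $\mathbf V=(V_1,\dots,V_n)$ with finite mean $\boldsymbol\mu=(\mu_1,\dots,\mu_n)$. The joint law of the components is arbitrary. We exclude only the case $\boldsymbol\mu=\mathbf 0$, in which the system never fails. Put $\mathbf S^0=\mathbf 0$ and $\mathbf S^k=\mathbf V^1+\dots+\mathbf V^k$. Inequalities between vectors are componentwise.

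An allocation $\mathbf x\ge\mathbf 0$ meets $N(\mathbf x)=\sup\{k\mid \mathbf S^k\le\mathbf x\}$ demands. Since the sums $\mathbf S^k$ are nondecreasing, $N(\mathbf x)$ counts the indices $k\ge1$ with $\mathbf S^k\le \mathbf x$. Its expectation is therefore

$$m(\mathbf x)=\sum_{k\ge1}p_k,\qquad\text{where }\ p_k=P(\mathbf S^k\le\mathbf x).\tag{1}$$

In particular, $m$ is nondecreasing in $\mathbf x$. We shall compare it with the deterministic lifetime

$$\theta(\mathbf x)=\min_{i:\ \mu_i>0}\ x_i/\mu_i .$$

To measure life in units of time, let $\tau^k\ge0$ be the interval preceding the $k$th demand. We assume that the intervals have a common mean $E\tau\in(0,\infty)$ and that $\tau^k$ is independent of $(\mathbf V^1,\dots,\mathbf V^{k-1})$. Let $T(\mathbf x)$ be the time of the first unmet demand. The following identity from [7] serves only to convert demands into time.

**LEMMA 1.** $ET(\mathbf x)=[m(\mathbf x)+1]\,E\tau$.

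*Proof.* Take expectations term by term in $T(\mathbf x)=\sum_{k\ge1}\tau^k\,\mathbb 1\{\mathbf S^{k-1}\le\mathbf x\}$. ∎

Given a stock $S>0$, the problem is thus to maximize $m$ over $D=\{\mathbf x\ge\mathbf 0\mid\sum_i x_i\le S\}$.

## 2. ASYMPTOTIC BEHAVIOR OF $m(\mathbf x)$

There are two steps. We bound the series (1) on both sides by means of any one of its terms, and then we choose the term.

The limit itself has a long history. For $n=1$ it is the elementary renewal theorem [9]. For $n=2$ and a fixed direction it is contained in a theorem of Bickel and Yahav [1], and Hunter [2, 3] developed the two-dimensional theory further. Molchanov, Omey and Kozarovitzky [8] proved a version for random convex sets, and Kordalis and Trevezas [5] treat integer-valued vectors. In one dimension, Smith [10] showed that the weak law implies a generalized elementary renewal theorem.

The division into independent blocks in the next lemma is also classical. It goes back at least to Stein [11], and it is a textbook way of showing that a renewal function is finite [4, Chapter 5]. The point made here is that this rough bound becomes asymptotically exact when one block is slightly longer than the deterministic lifetime. We do not know of an earlier proof of Theorem 1 that uses it in this way.

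**LEMMA 2.** *For every $\mathbf x\ge\mathbf 0$ and every integer $k\ge1$,*

$$k\,p_k\ \le\ m(\mathbf x)\ \le\ \frac{k}{1-p_k},\tag{2}$$

*the right side being infinite if $p_k=1$.*

*Proof.* The terms of (1) are nonincreasing, so the first $k$ of them add up to at least $kp_k$.

For the upper bound, divide the demands into consecutive blocks of $k$. The block totals are independent, nonnegative and distributed as $\mathbf S^k$. If $\mathbf S^{rk}\le\mathbf x$, then each of the first $r$ totals is at most $\mathbf x$. Hence $p_{rk}\le (p_k)^r$. Grouping the terms $p_0,p_1,p_2,\dots$ in runs of $k$ gives

$$m(\mathbf x)\ \le\ k\sum_{r\ge0}p_{rk}\ \le\ k\sum_{r\ge0}(p_k)^r=\frac{k}{1-p_k}.\qquad ∎$$

**THEOREM 1.** *For i.i.d. nonnegative demand vectors with finite mean $\boldsymbol\mu\neq\mathbf 0$,*

$$m(\mathbf x)/\theta(\mathbf x)\to1\quad\text{as }\ \theta(\mathbf x)\to\infty,$$

*uniformly in the direction of $\mathbf x\ge \mathbf 0$.*

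*Proof.* An activity with $\mu_i=0$ almost surely demands nothing and affects neither $m$ nor $\theta$. We may therefore assume that every $\mu_i$ is positive.

Write $\theta=\theta(\mathbf x)$, fix $c>0$, and take $k=\lceil c\theta\rceil$. We have $x_i\ge\theta\mu_i$ for all $i$, with equality for some $i$. Thus

$$P(S_i^k\le\theta\mu_i\text{ for all }i)\ \le\ p_k\ \le\ P(S_i^k\le\theta\mu_i\text{ for some }i).$$

The outer terms depend on $\mathbf x$ only through $\theta$. As $\theta\to\infty$ we have $k/\theta\to c$, so the weak law gives $S_i^k/\theta\to c\mu_i$ in probability for each of the $n$ indices $i$.

If $c<1$, then $p_k\to1$, and the left side of (2) gives $\liminf m(\mathbf x)/\theta\ge c$.

If $c>1$, then $p_k\to0$, and the right side of (2) gives $\limsup m(\mathbf x)/\theta\le c$.

Letting $c\to1$ from each side completes the proof. ∎

Since $\theta(t\mathbf x)=t\theta(\mathbf x)$, for each fixed positive direction $\mathbf x$ we obtain

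$$\lim_{t\to\infty}m(t\mathbf x)/t=\min_{i:\ \mu_i>0}x_i/\mu_i,\tag{3}$$

which is Theorem 1 of [7]. Equation (3) also holds for the remaining $\mathbf x\ge\mathbf 0$. The only case not covered above is $x_i=0<\mu_i$ for some $i$, and then (2) with $k=1$ gives $m(t\mathbf x)\le1/P(V_i>0)$ for all $t$.

*Remark.* The only limit theorem used is the scalar weak law, and its standard proof is short enough to include. Split each $V_i^j$ into $\min(V_i^j,b)$ and $(V_i^j-b)^+$. Bounding the variance of the first parts, and applying the triangle inequality to the second, gives

$$E\,|S_i^k/k-\mu_i|\ \le\ b/\sqrt k+2E(V_i-b)^+ .$$

Let $k\to\infty$ and then $b\to\infty$, and apply Markov's inequality.

## 3. PROPORTIONATE ALLOCATION

Put $\theta^*=S/\sum_j\mu_j$. The proportionate allocation is $\mathbf x^*=\theta^*\boldsymbol\mu$. In [7], $m$ is replaced by its approximation $\theta$, which is then maximized by linear programming duality. That result is part (i) below. The uniformity in Theorem 1 lets us treat the exact objective as well.

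**THEOREM 2.** *Under the assumptions of Section 1:*

*(i) The vector $\mathbf x^*$ is the unique maximizer of $\theta$ on $D$, and $\theta(\mathbf x^*)=\theta^*$.*

*(ii) As $S\to\infty$, both $m(\mathbf x^*)/\theta^*$ and $\sup_D m/\theta^*$ tend to 1.*

*(iii) If allocations $\mathbf x=\mathbf x(S)\in D$ satisfy $m(\mathbf x)/\sup_D m\to1$ as $S\to\infty$, then $\mathbf x/S\to\boldsymbol\mu/\sum_j\mu_j$.*

*Proof.* (i) Clearly $\mathbf x^*\in D$ and $\theta(\mathbf x^*)=\theta^*$. For $\mathbf x\in D$, summing the components of $\theta(\mathbf x)\boldsymbol\mu\le\mathbf x$ gives $\theta(\mathbf x)\le\theta^*$. Equality implies $\mathbf x\ge\mathbf x^*$, and hence $\mathbf x=\mathbf x^*$, because $\mathbf x^*$ uses the entire stock.

(ii) Fix $0<c\le1$. If $\theta(\mathbf x)\le c\theta^*$, the vector $\mathbf y=\mathbf x+(c\theta^*-\theta(\mathbf x))\boldsymbol\mu$ satisfies $\mathbf y\ge\mathbf x$ and $\theta(\mathbf y)=c\theta^*$. By Theorem 1,

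$$m(\mathbf x)\le m(\mathbf y)=(c+o(1))\,\theta^*\tag{4}$$

uniformly over such $\mathbf x$. With $c=1$, this covers all of $D$, by (i). Theorem 1 also gives $m(\mathbf x^*)/\theta^*\to1$, and (ii) follows.

(iii) By (ii), $m(\mathbf x)/\theta^*\to1$. For each $c<1$, (4) then forces $\theta(\mathbf x)>c\theta^*$ for all large $S$. Hence $\theta(\mathbf x)/\theta^*\to1$. The vector $\mathbf x-\theta(\mathbf x)\boldsymbol\mu$ is nonnegative, and its components sum to at most $S(1-\theta(\mathbf x)/\theta^*)=o(S)$. Dividing by $S$ gives the claim. ∎

Lemma 1 and part (ii) now yield

**COROLLARY 1.** *As $S\to\infty$, both $ET(\mathbf x^*)$ and $\sup_D ET$ are asymptotic to $S\,E\tau/\sum_j\mu_j$.*

These are first-order statements, and they require only finite means. Finer results are available under further hypotheses. For integer-valued, Markov-modulated demands satisfying a Brownian limit theorem and a moment bound, Kordalis and Trevezas [6] place every exact maximizer within $O(\sqrt S)$ of $\mathbf x^*$.

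## 4. COMPARISON WITH OTHER PROOFS

The proof of (3) in [7] derives a multidimensional renewal equation and takes its Laplace–Stieltjes transform. It then proves a Tauberian lemma from the continuity theorem for such transforms, expands the transform at the origin, and identifies a limiting measure concentrated on a ray. None of these steps occurs above.

The shortest other route known to us starts from the identity $N(\mathbf x)=\min_iN_i(x_i)$, where $N_i$ is the renewal count of activity $i$ alone (see, e.g., [5]). One applies the strong law of large numbers and inverts it to get $N(t\mathbf x)/t\to\theta(\mathbf x)$ almost surely. Fatou's lemma gives the lower half of (3). The upper half comes from $m(\mathbf x)\le\min_iEN_i(x_i)$ and the elementary renewal theorem.

That argument is brief only because it quotes the case $n=1$ of the theorem being proved, and this case already contains the difficulty of passing from sample paths to expectations. Its usual proof [9] shows that the renewal function is finite, applies Wald's identity, and introduces a truncated renewal process to control the overshoot. One can instead prove that $N(t\mathbf x)/t$ is uniformly integrable, or apply the weak law to all the terms of (1) and dominate the tail of the series. Each of these variants needs a separate estimate, uniform in $t$, followed by an interchange of a limit with an expectation or a sum.

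Lemma 2 removes that stage. It is an inequality for the expectation itself, so it remains only to find the limit of one probability at a nonrandom index. The same limit computation serves for both halves of the theorem, in every dimension and every direction. The elementary renewal theorem for finite means is obtained as the case $n=1$.
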